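# Limit Distribution of Value-Guided Sample Refinement in Gaussian-Kernel Critics with Varying Hyperparameters

Claude

*Autonomous unpublished manuscript*

A Gaussian-kernel critic can enlarge its sample set by maximizing the utility $\rho h+(\beta/2)\log\mathrm{var}$, where $h$ is the normalized value estimate and $\mathrm{var}$ is the posterior variance. This paper asks where the samples end up. They are added one at a time over a convex body, none is deleted, and the length scales and amplitude may change arbitrarily within a compact positive range. If the noise variance also stays in such a range and $h$ converges uniformly to a continuous function, the limit distribution is the equilibrium measure of the domain tilted by the Gibbs factor $e^{2\rho h/\beta}$. If $h$ passes through finitely many such functions, the limit is given by a water-filling recursion. Thus the limit can record the history of the values, but not that of the hyperparameters. Without noise, bounded values have no effect on the limit. For $n$ samples in dimension $d$, they enter when $\rho/\beta$ reaches the order $n^{1/d}$, and a convergent $h$ then produces a weighted equilibrium measure. The two behaviors are separated by noise variances $v_0$ with $\log(1/v_0)$ of order $n^{1/d}\log n$.

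## 1. Introduction

In kernel-based adaptive critic design, the value function is expanded over a set of stored state-action pairs. The quality of the critic therefore depends on how that set is chosen. Xu et al. selected it by approximate linear dependence, a test that does not look at the values [1]. Deisenroth et al. used a utility that adds the predicted value to the logarithm of the predictive variance [2].

Chen et al. combined this utility with a two-phase iteration in which values and hyperparameters are both learned online [3]. They proposed refinement as a way to adapt the samples to the value function. In their experiment, some added samples gathered near the boundary, which they attributed to the ratio of the two utility coefficients.

Related rules have been analyzed for a fixed kernel. Wenzel et al. proved that stabilized greedy interpolation with Sobolev kernels yields asymptotically uniform points [4]. Karvonen et al. constructed approximate Fekete points for the univariate Gaussian kernel [5]. Kanagawa and Hennig obtained error rates for noise-free, value-weighted variance maximization by viewing it as a weak greedy algorithm [6]. Their argument sees the weight only through its upper and lower bounds. Recently, Qing et al. bounded the prediction error of active learning under Boltzmann weights [7], and Bånkestad and Sjölund corrected the boundary preference of variance-based exploration with numerically constructed weights [8]. None of these works identifies the distribution produced by a value weight.

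Limit distributions are better understood in optimal design. Wynn proved that maximum-variance sampling converges to a D-optimal design [9]. Pronzato added an estimated reward to the criterion [10], and Freise et al. allowed the model parameter to be reestimated [11]. In these results the model has fixed finite dimension. For growing degree, Bloom et al. showed that D-optimal polynomial designs approach the equilibrium measure of pluripotential theory [12]. This rests on the work of Berman, Boucksom, and Witt Nyström, which also covers a noise-free greedy construction for polynomials [13].

The problem raised by the scheme of [3] is how values and hyperparameters together shape the sample set. The Gaussian model has growing effective dimension, and it changes at every step, so the variance need not even decrease. We handle this by measuring all the kernels with one regularized polynomial determinant. The fast decreasing polynomials of Dai and Prymak [14] show that a greedy step for any of the kernels increases this determinant at nearly the required rate. The resulting limit laws, Theorems 3 and 5, hold on every convex body, under the conditions stated next.

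## 2. Description of the Problem

*2.1. Sample Refinement.* Let the state-action domain $E\subset\mathbb R^d$ be compact and convex with nonempty interior. The kernel is

$$k_\theta(x,y)=v_1\exp\left[-\tfrac12(x-y)^T\Lambda^{-1}(x-y)\right],$$

where $\theta=(\Lambda,v_1,v_0)$, $\Lambda$ is positive definite, and $v_0\ge0$ is the noise variance. Let $\mathrm{var}_t$ and $\mathrm{cov}_t$ be the posterior variance and covariance of the latent function, computed from $x_1,\dots,x_t$ with the current hyperparameters $\theta_t$. The utility of [2, 3] is

$$U_t=\rho h_t+\frac\beta2\log\mathrm{var}_t=\frac\beta2\left(u_t+\log\mathrm{var}_t\right),\qquad u_t=\frac{2\rho}{\beta}h_t,$$

where $\beta>0$ and $h_t$ is the current normalized value estimate. We maximize it, as in [2], although the listing in [3] sorts the candidates in ascending order.

For each budget $n$, consider a run $x_1,\dots,x_n\in E$, and put

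$$\xi_t=\frac1n\sum_{i\le t}\delta_{x_i}.$$

All data of the run may depend on $n$. We allow $o(n)$ arbitrary steps, for example an initial dictionary, and call the other steps *regular*. Hypotheses on $\theta_t$ and $u_t$ concern regular steps only. Asymptotic notation refers to $n\to\infty$ and is uniform over these steps and over $E$. Convergence of measures is weak convergence.

*Condition 1.* At regular steps,

$$u_t(x_{t+1})+\log\mathrm{var}_t(x_{t+1})\ge\sup_E\,(u_t+\log\mathrm{var}_t)-o(1).$$

*Condition 2.* At regular steps, $v_1$ and the eigenvalues of $\Lambda$ lie in $[1/R,R]$, where $R=m^{o(1)}$. The integer $m=m(n)\to\infty$ is specified in each theorem.

Condition 2 holds whenever these hyperparameters stay in a compact positive range. They need not converge.

Let $\|\cdot\|_\theta$ be the norm of the reproducing kernel Hilbert space $H_\theta$, and let $\|\cdot\|_E$ be the supremum norm. We use the standard identity

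$$\frac1{\mathrm{var}_t(x)}=\min\Big\{\|f\|_{\theta_t}^2+\frac1{v_0}\sum_{i\le t}f(x_i)^2:\ f(x)=1\Big\}.\tag{1}$$

For $v_0=0$, the sum is replaced by the constraints $f(x_i)=0$. The minimizer is $g=\mathrm{cov}_t(\cdot,x)/\mathrm{var}_t(x)$, so $g(y)^2\le\mathrm{var}_t(y)/\mathrm{var}_t(x)$. At $x=x_{t+1}$, Condition 1 therefore gives

$$e^{u_t(y)}g(y)^2\le(1+o(1))\,e^{u_t(x_{t+1})},\qquad y\in E.\tag{2}$$

*2.2. Equilibrium Measures.* For $V\in C(E)$, take the upper envelope of the plurisubharmonic functions on $\mathbb C^d$ that have logarithmic growth and are at most $V$ on $E$. The normalized Monge–Ampère measure of its upper regularization is the *weighted equilibrium measure* $\mu_V$. We write $\mu=\mu_0$. This notion is unrelated to an equilibrium of the plant. On $[-1,1]^d$ it is the product arcsine law [15],

$$d\mu=\prod_{i=1}^d\frac{dz_i}{\pi\sqrt{1-z_i^2}}.$$

Let $\mathcal P_M$ be the polynomials of degree at most $M$, and let $D_M=\binom{M+d}{d}$. Suppose that a finite measure $\pi$ on $E$ defines a norm on $\mathcal P_M$. Its normalized Bergman function is

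$$B_\pi(x)=\frac1{D_M}\max_{0\ne p\in\mathcal P_M}\frac{p(x)^2e^{-2MV(x)}}{\int p^2e^{-2MV}d\pi}.$$

Then $B_\pi\pi$ is a probability measure. Two published results will be used.

**(KW)** For every $M$ and $V$, there is a probability measure $\nu$ on $E$ with $B_\nu\le1$ on $E$. This follows from the Kiefer–Wolfowitz theorem [16].

**(BBW)** If $V$ is fixed, $M\to\infty$, and $\pi(E)\max_EB_\pi\le e^{o(M)}$, then $B_\pi\pi\to\mu_V$. This is a case of [13, Theorem C], since the hypothesis makes the weighted $L^2$ and supremum norms comparable within a factor $e^{o(M)}$.

## 3. Limit Distribution of the Refined Sample Set

Two propositions prepare the main theorem. The first compares every admissible kernel with the same polynomial spaces. Throughout, $C$ denotes constants independent of $n$ and $t$.

**Proposition 1.** *Under Condition 2, the following hold uniformly in $\theta$ and in the integers $m/2\le l\le2m$.*

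*(a) For each $f\in H_\theta$, there is $p\in\mathcal P_l$ with $\|f-p\|_E^2\le m^{-l+o(m)}\|f\|_\theta^2$.*

*(b) There is a function $\omega$, with $1-o(1)\le\omega\le1$ on $E$, such that $\|\omega p\|_\theta^2\le m^{l+o(m)}\|p\|_E^2$ for all $p\in\mathcal P_l$.*

*Proof.* Translate an interior point of $E$ to the origin and put $y=\Lambda^{-1/2}x$. The functions $\sqrt{v_1}\,e^{-y^Ty/2}y^{\mathbf a}/\sqrt{\mathbf a!}$, indexed by multi-indices $\mathbf a$, form an orthonormal basis of $H_\theta$ [17].

By Cauchy–Schwarz, $f$ extends to an entire function with $|f|^2\le v_1e^{2|y|^2}\|f\|_\theta^2$. For $x\in E$, apply Cauchy's estimate to $\zeta\mapsto f(\zeta x)$ on the circle $|\zeta|^2=m/R$. The Taylor polynomial of degree $l$ has squared error at most $4Re^{Cm}(R/m)^l\|f\|_\theta^2$. This proves (a).

For (b), put $s=|y|^2/2\le CR$, $N=\lceil\sqrt m\rceil$, and

$$\omega=e^{-s}\sum_{i\le N}\frac{s^i}{i!}.$$

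Markov's inequality for the Poisson law gives $0\le1-\omega\le s/N=o(1)$.

Write $\omega p=e^{-s}\tilde p$. The polynomial $\tilde p$ has degree at most $l'=l+2N$, and $\|\tilde p\|_E\le e^{CR}\|p\|_E$. In the $y$ coordinates, $E$ contains a centered cube of side $1/(C\sqrt R)$. Expansion in Chebyshev polynomials on this cube bounds every monomial coefficient of $\tilde p$ by $(C\sqrt R)^{l'}\|\tilde p\|_E$. Hence

$$\|\omega p\|_\theta^2\le R\,D_{l'}\,(CR)^{l'}\,l'!\,e^{CR}\|p\|_E^2\le m^{l+o(m)}\|p\|_E^2.\qquad\square$$

The second proposition localizes a polynomial without increasing its absolute value anywhere on $E$.

**Proposition 2.** *Let $\nu$ be given by (KW) in degree $M$ with $V=0$. For each $x\in E$ and each integer $1\le b\le M$, there is $q\in\mathcal P_b$ such that*

$$q(x)=1,\qquad0\le q\le1\ \text{on }E,\qquad\int q^2d\nu\le\frac{C(M/b)^{2d}}{D_M}.$$

*Proof.* By John's theorem and affine invariance, assume that $E$ lies between the centered balls of radii $1$ and $d$. Dai and Prymak [14, Theorems 2.1–2.3] give a metric $\varrho(x,y)\le|x-y|^{1/2}$ on $E$ with the following properties, whose constants depend only on $d$:

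(i) $|p(x)-p(y)|\le CM\varrho(x,y)\|p\|_E$ for $p\in\mathcal P_M$.

(ii) For each $x\in E$ and $l\ge1$, some $P\in\mathcal P_l$ satisfies $P(x)=1$ and $0\le P(y)\le C_0\exp(-c_*\sqrt{l\varrho(x,y)})$ on $E$, where $c_*>0$.

(iii) Doubling the radius of a $\varrho$-ball multiplies its volume by at most $4^d$.

Write $D=D_M$, and let $K$ be the reproducing kernel of $\mathcal P_M$ in $L^2(\nu)$. By (KW), $|K|\le D$. Since $\int K(y,y)\,d\nu(y)=D$, we have $K(y,y)=D$ on the support of $\nu$. For such $y$, (i) gives $K(y,\cdot)\ge D/2$ on the ball about $y$ of radius $r_0=1/(2CM)$. As $\int K(y,\cdot)^2d\nu=D$, that ball has $\nu$-mass at most $4/D$.

By (iii) and volume packing, an $r_0$-separated subset of a ball of radius $r$ has at most $C(1+rM)^{2d}$ points. Taking a maximal such subset of the support, we see that each ball of radius $r$ has mass at most $C(1+rM)^{2d}/D$. Summing (ii) over shells of width $1/l$ now gives

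$$\int P^2d\nu\le C(M/l)^{2d}/D,\qquad l\le M.$$

Fix an integer $N$ for which $a=\sin^2(\pi/2N)\le1/C_0$. If $b<N$, take $q=1$. Otherwise take $l=\lfloor b/N\rfloor$ and

$$q=\tfrac12\left[1-T_N(1-2aP)\right],$$

where $T_N$ is the Chebyshev polynomial. Then $q(x)=1$ and $0\le q\le\min\{1,N^2aP\}$ on $E$. $\square$

The next theorem treats noisy critics. It allows the value estimate to change between finitely many phases, as happens when refinement alternates with further learning.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold, together with the following.*

*(1) $m^d=o(n)$ and $\log(n/v_0)=(1+o(1))\,m\log m$.*

*(2) There are fixed numbers $0=s_0<s_1<\dots<s_J=1$ and fixed functions $u^1,\dots,u^J\in C(E)$ such that $u_t=u^j+o(1)$ for $s_{j-1}n\le t<s_jn$.*

*Define $F_0=0$ and*

$$F_j=\max\{F_{j-1},\,c_je^{u^j}\},\tag{3}$$

*where $c_j>0$ is the unique number for which $\int F_j\,d\mu=s_j$. Then $\xi_{\lceil s_jn\rceil}\to F_j\mu$ for each $j$. In particular, for $J=1$,*

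$$\xi_n\longrightarrow\frac{e^{u^1}\mu}{\int e^{u^1}d\mu}.\tag{4}$$

*Proof.* Take $V=0$ throughout. Choose $\eta\to0$ such that the $o(m)$ exponents in Proposition 1 and in $n/v_0=m^{m+o(m)}$ are at most $\eta m$ in absolute value. Then let $\epsilon\to0$ so slowly that

$$\epsilon\ge\max\{10\eta,\,m^{-1/2}\},\qquad m^d/(n\epsilon^{2d+1})\to0.$$

Put

$$b=\lceil\epsilon m\rceil,\quad M=m+2b,\quad D=D_M,\quad D^-=D_{m-b},\quad\kappa=\epsilon^{2d+1}.$$

Thus $D^-/D=1-O(\epsilon)$, and $m^{-b/2}$ is eventually smaller than every fixed power of $1/m$.

Let $\nu$ be given by (KW) in degree $M$, and set $\pi_t=\xi_t+\kappa\nu$. Write $B_t$ and $B_t^-$ for the Bergman functions of $\pi_t$ in degrees $M$ and $m-b$. Both are at most $2/\kappa$, and $\pi_t(E)\le2$. Hence (BBW) applies in either degree to $\pi_{t(n)}$, for any sequence $t(n)$. It also applies after multiplication of this measure by a fixed positive continuous function.

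*Step 1: a criterion for convergence.* Let $\phi$ be the vector formed by a $\nu$-orthonormal basis of $\mathcal P_M$, so that $|\phi|^2\le D$. Define

$$L(\pi)=\frac1D\log\det\int\phi\phi^Td\pi,\qquad L_t=L(\pi_t).$$

The arithmetic-geometric mean inequality gives $L(\pi)\le\log\pi(E)$. Also, $L_t$ is nondecreasing and lies in $[\log\kappa,\log2]$.

For $\chi\in C(E)$, the derivative of $\tau\mapsto L(e^{\tau\chi}\pi)$ is the integral of $\chi$ against the Bergman measure of $e^{\tau\chi}\pi$. Thus (BBW) and bounded convergence give

$$L(e^\chi\pi)=L(\pi)+\int\chi\,d\mu+o(1)\tag{5}$$

for $\pi=\nu$ and for $\pi=\pi_{t(n)}$.

Suppose that $\xi_{t(n)}\to\xi$ along a subsequence, and that a positive $F\in C(E)$ satisfies

$$\liminf L_{t(n)}\ge\int\log F\,d\mu,\qquad\int F^{-1}d\xi\le1.\tag{6}$$

We claim that $\xi=F\mu$. Apply (5) to $\chi-\log F$ and use $L(\pi)\le\log\pi(E)$. This yields

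$$\int\chi\,d\mu\le\log\int e^\chi F^{-1}d\xi\qquad\text{for all }\chi\in C(E).$$

By (6), equality holds at $\chi=0$. Replacing $\chi$ by $\tau\chi$ and differentiating at $\tau=0$ proves the claim. This device of differentiating in the weight is borrowed from [13].

*Step 2: the gain from one sample.* In phase $j$, write $w=e^{u^j}$ and $a_t=\max_EwB_t^-$. We show that at every regular step

$$\frac1{n\,w(x_{t+1})}\le(1+o(1))\left(\frac1{a_t}+C\epsilon\right)(L_{t+1}-L_t).\tag{7}$$

Put $\sigma=n\,\mathrm{var}_t/(Dv_0)$. Then (1) reads

$$\frac1{D\sigma(x)}=\min\Big\{\frac{v_0}n\|f\|_{\theta_t}^2+\int f^2d\xi_t:\ f(x)=1\Big\}.\tag{8}$$

For $p\in\mathcal P_{m-b}$, Proposition 1(b) and (KW) give

$$\frac{v_0}n\|\omega p\|_{\theta_t}^2\le m^{-b/2}D\int p^2d\nu\le\kappa\int p^2d\nu.$$

Testing (8) with multiples of $\omega p$ shows that $\sigma\ge(1-o(1))B_t^-$. At the selected point $x=x_{t+1}$, Condition 1 then yields

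$$w(x)\sigma(x)\ge(1-o(1))\,a_t.\tag{9}$$

Since $\int B_t^-d\pi_t=1$, we have $\max B_t^-\ge1/2$. Hence $1/\sigma(x)\le C$.

Let $g$ be the minimizer in (8) at this point. By (2), $\|g\|_E\le C$, and by (8), $\|g\|_{\theta_t}^2\le Cn/v_0$. Proposition 1(a) provides $p\in\mathcal P_{m+b}$ with

$$\|g-p\|_E^2\le Cm^{-b/2}\le\epsilon^2/D.$$

Take $q\in\mathcal P_b$ from Proposition 2 at $x$. Then $pq\in\mathcal P_M$ and $(pq)(x)=1+O(\epsilon)$. Estimating the two parts of $\pi_t$ separately gives

$$D\int(pq)^2d\pi_t\le\left(\sigma(x)^{-1/2}+\epsilon\right)^2+C\kappa(M/b)^{2d}\le\frac1{\sigma(x)}+C\epsilon.$$

Consequently,

$$\frac1{B_t(x)}\le\frac1{\sigma(x)}+C\epsilon.\tag{10}$$

Finally, the rank-one determinant formula and $D/(n\kappa)\to0$ give

$$L_{t+1}-L_t=\frac1D\log\left(1+\frac{DB_t(x)}n\right)=(1+o(1))\frac{B_t(x)}n.$$

Together with (9) and (10), this proves (7). Notice that (7) no longer contains $\theta_t$.

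*Step 3: the first phase.* Write $t_j=\lceil s_jn\rceil$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of the form $\int p^2d\pi_t$ relative to $\int p^2w\,d\nu$ on $\mathcal P_M$. They satisfy

$$\lambda_i\ge\kappa/C,\qquad\frac1D\sum_i\log\lambda_i=L_t-L(w\nu)=O(\log(1/\kappa)).$$

On restriction to $\mathcal P_{m-b}$, the $i$th eigenvalue is at most $\lambda_i$, by interlacing. The arithmetic-geometric mean inequality therefore gives

$$a_t\ge\int B_t^-w\,d\nu\ge\frac1{D^-}\sum_{i\le D^-}\frac1{\lambda_i}\ge\exp\left[L(w\nu)-L_t-C\epsilon\log(1/\kappa)\right].$$

Here $\epsilon\log(1/\kappa)\to0$, and $L(w\nu)\to\int\log w\,d\mu$ by (5).

Insert this bound in (7) and sum over $t<t_1$, using $e^{L_t}(L_{t+1}-L_t)\le e^{L_{t+1}}-e^{L_t}$. The terms $C\epsilon$ contribute $O(\epsilon\log(2/\kappa))=o(1)$, and the irregular steps contribute $o(1)$. We obtain

$$\int w^{-1}d\xi_{t_1}\le(1+o(1))\exp\Big(L_{t_1}-\int\log w\,d\mu\Big)+o(1).$$

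If $\xi_{t_1}\to\xi$ along a subsequence, then (6) holds with $F=w\int w^{-1}d\xi$. Thus $\xi=F\mu$, and $\xi(E)=s_1$ forces $F=F_1$. Since every subsequence has such a further subsequence, we have proved the case $j=1$ of

$$\xi_{t_j}\to F_j\mu,\qquad\liminf L_{t_j}\ge\int\log F_j\,d\mu.\tag{11}$$

*Step 4: the later phases.* Let $j\ge2$ and assume (11) for $j-1$. For $t_{j-1}\le t\le t_j$, put

$$S_t=\int w^{-1}d(\xi_t-\xi_{t_{j-1}}).$$

Also define

$$\psi(c)=\int\left(c-\frac{F_{j-1}}w\right)_+d\mu,\qquad c(S)=\max\{c:\psi(c)\le S\}.$$

The function $\psi$ is convex and vanishes near zero. Hence $c(S)$ is continuous and increasing for $S\ge0$, with $c(0)>0$ and $\psi(c(S))=S$.

We claim that, uniformly over the phase,

$$1/a_t\le c(S_t)+o(1).\tag{12}$$

It suffices to consider $t=t(n)$ with $S_t\to S$ along a subsequence. For any $c>c(S)$ we have $\psi(c)>S$. So there is a continuous $0\le\chi\le1$ with

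$$\int\chi\left(c-\frac{F_{j-1}}w\right)d\mu>S.$$

By (BBW) and the induction hypothesis,

$$\int\chi\,d\mu+o(1)=\int\chi B_t^-d\pi_t\le a_t\int\frac\chi w\,d\pi_t\le a_t\Big(\int\chi\frac{F_{j-1}}w\,d\mu+S+o(1)\Big).$$

The last bracket is eventually below $c\int\chi\,d\mu$. Thus $\limsup1/a_t\le c$, which proves (12).

By (7) and (12), each regular step satisfies

$$\frac{S_{t+1}-S_t}{c(S_t)}\le(1+o(1))(L_{t+1}-L_t).$$

Pass to a subsequence on which $\xi_{t_j}\to\xi$ and $S_{t_j}\to S$, and put $F=\max\{F_{j-1},c(S)w\}$. Summation gives

$$\liminf(L_{t_j}-L_{t_{j-1}})\ge\int_0^S\frac{dS'}{c(S')}=\int_0^{c(S)}\frac{\psi'(c)}c\,dc=\int\log\frac F{F_{j-1}}\,d\mu.$$

The last equality uses Fubini's theorem and $\psi'(c)=\mu\{F_{j-1}/w<c\}$ for almost every $c$. With the induction hypothesis, this is the first part of (6).

For the second part, use $F\ge c(S)w$ and $S/c(S)=\int(1-F_{j-1}/F)\,d\mu$ to get

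$$\int F^{-1}d\xi\le\int\frac{F_{j-1}}F\,d\mu+\frac S{c(S)}=1.$$

Therefore $\xi=F\mu$, and $\xi(E)=s_j$ forces $F=F_j$. This proves (11) and completes the induction. $\square$

*Remark 4.* If $v_0$ moves arbitrarily in a compact subset of $(0,\infty)$, hypothesis (1) holds with $m\sim\log n/\log\log n$. In particular, (4) applies to a single infinite run whose hyperparameters stay in a compact positive range and whose $u_t$ converge uniformly to a continuous function. Hypothesis (1) also holds, for a suitable $m$, when $v_0=v_0(n)\le1$ is constant during each run and $\log(1/v_0)=o(n^{1/d}\log n)$.

For still smaller noise, the critic nearly interpolates and the value enters on a different scale. The polynomial prototype of the next result is [13, Corollary D].

**Theorem 5.** *Let $m$ be the least integer with $D_m\ge n$, so that $m\sim(d!\,n)^{1/d}$. Suppose that Conditions 1 and 2 hold, that $0\le v_0\le m^{-m+o(m)}$, and that $u_t=-2m(V+o(1))$ for a fixed $V\in C(E)$. Then $\xi_n\to\mu_V$. In particular, $\xi_n\to\mu$ whenever $\|u_t\|_E=o(n^{1/d})$, whether or not the value estimates converge.*

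*Proof.* Fix $0<\epsilon<1/3$, and put

$$b=\lceil\epsilon m\rceil,\qquad n_1=D_{m-b},\qquad D=D_m,\qquad W=e^{-2mV}.$$

For large $n$, we have $(1-C\epsilon)D\le n_1<n\le D$, with $C$ independent of $\epsilon$.

At a regular step $t<n_1$, some nonzero polynomial in $\mathcal P_{m-b}$ vanishes at $x_1,\dots,x_t$. Proposition 1(b) and (1) give $\max\mathrm{var}_t\ge m^{-m+b-o(m)}$. Since $u_t=O(m)$, a bound of the same form holds at $x=x_{t+1}$. By (1) and (2), the minimizer $g$ at this point satisfies

$$\|g\|_{\theta_t}^2\le m^{m-b+o(m)},\qquad\sum_{i\le t}g(x_i)^2\le m^{-b+o(m)},\qquad Wg^2\le e^{o(m)}W(x).$$

Proposition 1(a) approximates $g$ in $\mathcal P_m$ with squared error at most $m^{-b+o(m)}$. Because $W^{\pm1}\le e^{O(m)}$, rescaling the approximant gives $p\in\mathcal P_m$ with

$$(Wp^2)(x_{t+1})=1,\qquad\sum_{i\le t}(Wp^2)(x_i)\le e^{-m},\qquad\|Wp^2\|_E\le e^{\alpha m},\tag{13}$$

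where $\alpha=\alpha(n)\to0$. Enlarge $\alpha$ so that $e^{\alpha m}\ge nD$, and put $\gamma=\sqrt\alpha$. Then $\gamma m\to\infty$ and $\alpha/\gamma\to0$.

Let $\nu$ be given by (KW) for $m$ and $V$. Set

$$\pi_t=\sum_{i\le t}\delta_{x_i}+e^{-\gamma m}\nu,$$

and let $G_t$ be the matrix of the form $\int Wp^2d\pi_t$ on $\mathcal P_m$. By (13), each regular step $t<n_1$ satisfies

$$\frac{\det G_{t+1}}{\det G_t}=1+DB_{\pi_t}(x_{t+1})\ge\tfrac12e^{(\gamma-\alpha)m}.$$

At the other steps the ratio is at least one.

Write the eigenvalues of $G_0^{-1}G_{n_1}$ as $1+\lambda_i$. By (KW), $0\le\lambda_i\le nDe^{\gamma m}$. Hence

$$\sum_i\log(1+\lambda_i)\ge(1-o(1))\,n_1\gamma m,\qquad\max_i\log(1+\lambda_i)\le(1+o(1))\,\gamma m.$$

With $B=B_{\pi_{n_1}}$, it follows that

$$\sum_{i\le n_1}DB(x_i)=\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\sum_i\frac{\log(1+\lambda_i)}{1+\log(1+\lambda_i)}\ge(1-o(1))\,n_1.$$

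Each $B(x_i)$ is at most $1/D\le1/n$. The measure $\sum_{i\le n_1}B(x_i)\delta_{x_i}$ thus lies below both probability measures $\xi_n$ and $B\pi_{n_1}$, and its mass is at least $1-C\epsilon$. These two measures are therefore within $C\epsilon$ in total variation.

Since $\pi_{n_1}(E)\max B\le(n+1)e^{\gamma m}=e^{o(m)}$, (BBW) gives $B\pi_{n_1}\to\mu_V$. Letting $\epsilon\to0$ finishes the proof. $\square$

*Remark 6.* Fix the length scales, the amplitude, and a function $u\in C(E)$, and let $v_0=v_0(n)\le1$. The limit is the Gibbs tilt of $\mu$ if $\log(1/v_0)=o(n^{1/d}\log n)$. It is $\mu$ itself if

$$\log(1/v_0)\ge(1-o(1))\,d^{-1}(d!\,n)^{1/d}\log n.$$

Whenever $u$ is nonconstant on the support of $\mu$, these limits differ, so the order of the noise threshold is exact. The range in between is not determined here.

## 4. Examples and Discussion

The following examples are evaluated in closed form. No simulation is reported.

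*4.1. Samples near the Boundary.* Let $E=[-1,1]^d$, the shape of domain used in [3]. The points with some coordinate exceeding $0.9$ in absolute value have $\mu$-mass

$$1-\left(\tfrac2\pi\arcsin0.9\right)^d.$$

For $d=5$ this is about $0.82$, against $0.41$ for the uniform law. By Theorem 5, a noise-free critic with bounded $h_t$ approaches this share for every fixed $\rho/\beta$.

Noise allows the value to reduce the share. However, the limit (4) is at least $e^{-(\max u^1-\min u^1)}\mu$. A boundary layer of small width $r$ therefore keeps a share of order $\sqrt r$, although its volume is of order $r$. This agrees qualitatively with the boundary samples reported in [3], but their set of 60 points is too small to test a limit law.

*4.2. A Quadratic Value Function.* Let $E=[-1,1]$ and $u_t=-\lambda x^2$. For fixed $\lambda$ and fixed positive noise, the limiting density is proportional to $e^{-\lambda x^2}/\sqrt{1-x^2}$. For the same $\lambda$ and no noise, it is the arcsine density.

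To move the noise-free samples, take $\lambda\sim2cn$. Theorem 5 applies with $V=cx^2$, and the classical formulas for this field [18] give the densities

$$\frac{1+c-2cx^2}{\pi\sqrt{1-x^2}}\quad(0\le c\le1),\qquad\frac{2c}\pi\sqrt{\left(\frac1c-x^2\right)_+}\quad(c\ge1).$$

For $c>1$, the samples follow a semicircle law, and a vanishing fraction of them lies near the boundary.

*4.3. Memory of an Early Value Estimate.* On $[-1,1]$ with fixed positive noise, suppose that the critic first uses $u^1=ax$ and then corrects itself to $u^2=-ax$, where $a>0$. With $Z=\int e^{ax}d\mu$, recursion (3) gives

$$F_2=\max\left\{s_1e^{ax}/Z,\ c_2e^{-ax}\right\}.$$

The final distribution equals the Gibbs law of the corrected value exactly when $s_1\le e^{-2a}$. Otherwise an interval ending at $x=1$ remains oversampled, and it receives only $o(n)$ samples after the correction. No variation of the hyperparameters allowed by Theorem 3 changes this outcome.

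## 5. Conclusions and Future Work

This paper identifies the large-budget distribution generated by value-guided refinement of a Gaussian-kernel critic on a convex body. With noise and finitely many limiting value estimates, the samples fill the domain according to (3), and a single estimate gives a Gibbs tilt of the equilibrium measure. Without noise, the values are invisible in the limit until their weight reaches the order $n^{1/d}$. In both cases, the path of the length scales and amplitude within the permitted range leaves no trace.

Several questions remain. The behavior of the value estimates is a hypothesis here, and convergence of the critic is not proved. Deletion, batch selection, and candidates restricted to a trajectory, all of which appear in [3], are not analyzed. Finally, the theorems give no rates. With fixed noise the relevant degree grows only like $\log n/\log\log n$, so finite-budget estimates would be needed before the limit laws are used for tuning.
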